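# Max–min separability across a narrow gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of hyperplanes needed for the max–min separation of two finite sets in $\mathbb R^n$, one lying in a given domain and the other at distance more than $\varepsilon$ from it. If the domain is a ball, polyhedral separation needs order $\varepsilon^{-(n-1)/2}$ hyperplanes. We prove that, for fixed $n\ge2$ and small $\varepsilon$, max–min separation needs between $\varepsilon^{-\sqrt n+3}$ and $\varepsilon^{-\sqrt{2n}}$. For the ball we also determine the logarithm of this number, up to an absolute constant factor, for all $n\ge 2$ and all $\varepsilon\le 1/2$. Finally, we consider compact domains with $C^\beta$ boundary ($\beta\ge3$ an integer) and at most $k$ nonpositive principal curvatures at each point. The worst-case exponent of $1/\varepsilon$ over this class is $k/2+(n-1-k)/\beta$, up to an additive term of at most $5n^{1-1/\beta}$.

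*Keywords:* Classification; Max–min separability; Polyhedral separability; Unions of polytopes; Lower bounds

## 1. Introduction

Many methods of supervised classification look for a simple function that is negative on one training set and positive on the other. If the convex hulls of the sets are disjoint, an affine function suffices and can be found by linear programming [1]. Astorino and Gaudioso [2] studied polyhedral separability, in which one set is enclosed in a convex polyhedron. Bagirov [3] replaced the polyhedron by a max–min of affine functions, that is, by a union of polyhedra. He showed that any two disjoint finite sets can be separated in this way, and reported better numerical results than for polyhedral separation.

The paper [3] ends with the question of how many hyperplanes are needed. Incremental algorithms choose this number from the data [4], but they do not say how it depends on the dimension, on the gap between the classes, or on the shape of the boundary. In particular, one would like to know whether max–min functions gain anything when a polyhedron could also be used.

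For one polyhedron the answer is classical. A convex body in $\mathbb R^n$ can be approximated within $\varepsilon$ using $O(\varepsilon^{-(n-1)/2})$ facets [5]. This order is necessary for every $C^2$ body of positive curvature, however smooth [6]. Smaller descriptions of the ball are known in other settings. Ben-Tal and Nemirovski [7] use auxiliary variables. De, Nadimpalli and Servedio [8], building on Nazarov [9], allow errors on a set of small Gaussian measure. Gorodzha, Hoehner and Kur [10] allow errors of small volume and count vertices. Max–min separation allows neither auxiliary variables nor errors.

We show that, for the ball, passing from a polyhedron to a max–min function reduces the exponent from $(n-1)/2$ to order $\sqrt n$, and no further. We find the order of the logarithm of the number of hyperplanes simultaneously in the dimension and in the gap. We then treat compact domains with $C^\beta$ boundary, convex or not. In the worst case, and up to a term that is $o(n)$ for fixed $\beta$, a concave direction of the boundary contributes $1/2$ to the exponent and a strictly convex direction only $1/\beta$.

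Several ideas are borrowed. The splitting of a ball into blocks of coordinates occurs in ref. [7]. The overall plan has a counterpart for Boolean circuits of depth three. There, Ajtai [11] obtains upper bounds from unions of random copies, and Paturi, Pudlák and Zane [12] obtain lower bounds by showing that each member of a union is small. Other sources are credited where they are used. The main new step is a volume bound for polytopes contained in a ball (Proposition 3), derived from a lemma on simplicial cones (Lemma 3).

Section 2 collects definitions and known facts, and section 3 states the results. Upper and lower bounds for balls are proved in sections 4 and 5. Section 6 deals with smooth domains, and section 7 contains concluding remarks.

## 2. Preliminaries

### 2.1 *Polyhedral and max–min separability*

Finite sets $A,B\subset\mathbb R^n$ are *max–min separable with $l$ hyperplanes* [3] if there are a partition $J_1,\dots,J_r$ of $\{1,\dots,l\}$ and a function
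$$\varphi(z)=\max_{1\le i\le r}\ \min_{j\in J_i}\{\langle x^j,z\rangle-y_j\}$$
with $\varphi<0$ on $A$ and $\varphi>0$ on $B$. We denote the least such $l$ by $l(A,B)$. The case $r=1$ is polyhedral separability, with $B$ as the enclosed set.

### 2.2 *Auxiliary results*

We write $\mathbb B$ or $\mathbb B^n$ for the closed unit ball, and $\Omega_\varepsilon=\Omega+\varepsilon\mathbb B$. Polytopes are compact and full-dimensional. The letters $c,C$ denote positive constants, which may change from line to line and are absolute unless stated otherwise. The relation $a\asymp b$ means $cb\le a\le Cb$. We use four facts.

**(F1)** For $m\ge2$, the unit sphere of $\mathbb R^m$ can be covered by caps of any given acute angular radius so that the sum of their normalized measures is at most $Cm^2$. For $m\ge4$ the stronger bound $Cm\ln m$ is in ref. [13]. For $m\le3$ a maximal packing suffices.

**(F2)** Suppose that a semialgebraic family of sets has VC-dimension at most $v$, where $v\geq1$, and that each set has probability at least $\mu$. Then some set of at most $C(v/\mu)\ln(2/\mu)$ points meets all of them [14].

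**(F3)** If $g$ is a standard Gaussian vector and $K$ is closed, then $\mathbb E\operatorname{dist}(g,K)^2\le2\ln(1/\Pr[g\in K])$. This is Talagrand's inequality [15] for the Gaussian measure conditioned on $K$.

**(F4)** The unit vectors within distance $\eta$ of a $j$-dimensional subspace form a fraction at most $2^{n/2}\eta^{n-j}$ of the sphere. Indeed, the segments joining them to the origin lie in $\mathbb B^j\times\eta\mathbb B^{n-j}$, and $\mathbb B^j\times\mathbb B^{n-j}\subset\sqrt2\,\mathbb B^n$.

## 3. The number of hyperplanes

By a *domain* we mean a nonempty compact set that is the closure of its interior.

**DEFINITION 1** *For a domain $\Omega\subset\mathbb R^n$ and $\varepsilon>0$, let $L(\Omega,\varepsilon)$ be the supremum of $l(A,B)$ over finite sets $B\subset\Omega$ and $A\subset\mathbb R^n\setminus\Omega_\varepsilon$. Put $L_n(\varepsilon)=L((1-\varepsilon)\mathbb B^n,\varepsilon)$.*

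Thus $L_n(\varepsilon)$ concerns points of norm at most $1-\varepsilon$ and points of norm greater than $1$.

**THEOREM 1** *For all $n\ge2$ and $0<\varepsilon\le1/2$,*
$$\ln L_n(\varepsilon)\asymp\Psi:=\sqrt{\,n\,\ln\frac n\varepsilon\,\ln\Big(1+\frac{\ln n}{n\varepsilon^2}\Big)}.$$

*Remark 1* Put $\varepsilon_n=\sqrt{\ln n/n}$. Theorem 1 describes three regimes.

| Gap | Order of $\ln L_n(\varepsilon)$ |
|---|---|
| $\varepsilon\ge\varepsilon_n$ | $\varepsilon^{-1}\ln n$ |
| $1/n\le\varepsilon\le\varepsilon_n$ | $\sqrt{n\ln n\,\ln(2\varepsilon_n/\varepsilon)}$ |
| $\varepsilon\le1/n$ | $\sqrt n\,\ln(1/\varepsilon)$ |

In fixed dimension the constants can be made explicit.

**THEOREM 2** *For every $n\ge2$ and all sufficiently small $\varepsilon$, depending on $n$,*
$$\varepsilon^{-(\lfloor\sqrt n\rfloor-2)}\le L_n(\varepsilon)\le\varepsilon^{-\sqrt{2n}}.$$

*Remark 2* For $n=100$ the polyhedral exponent is $49.5$, whereas the proof places the max–min exponent between $8$ and $13$. The construction already improves on the polyhedral exponent for $n=6$.

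For integers $\beta\ge3$ and $0\le k\le n-1$, let $\mathcal D(n,\beta,k)$ be the class of domains in $\mathbb R^n$ whose boundary is of class $C^\beta$ and has at most $k$ nonpositive principal curvatures at each point. The curvatures of a ball are counted as positive.

**THEOREM 3** *Let $n\ge2$ and $\alpha=k/2+(n-1-k)/\beta$. As $\varepsilon\to0$:*

(i) *every $\Omega\in\mathcal D(n,\beta,k)$ satisfies $L(\Omega,\varepsilon)=O\big(\varepsilon^{-\alpha-5n^{1-1/\beta}}\big)$, with a constant depending on $\Omega$ and $\beta$;*

(ii) *some $\Omega\in\mathcal D(n,\beta,k)$ satisfies $L(\Omega,\varepsilon)\ge\varepsilon^{-\alpha+o(1)}$.*

All three theorems are proved in the following geometric form.

**PROPOSITION 1** *$L(\Omega,\varepsilon)$ is the least total number of facets of polytopes $P_1,\dots,P_r$ such that $\Omega\subset P_1\cup\dots\cup P_r\subset\Omega_\varepsilon$.*

*Proof* We call such a family a *cover*. Covers by small cubes exist. The facets of a cover define a function $\varphi$ with $\varphi\ge0$ on $B$ and $\varphi<0$ on $A$. Adding a small positive constant gives strict separation.

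Conversely, take increasing sequences of finite sets whose unions are dense in $\Omega$ and in $\mathbb R^n\setminus\Omega_\varepsilon$. Separate each pair with at most $L(\Omega,\varepsilon)$ hyperplanes. We may replace a zero affine function by the constant $-1$ and scale every vector $(x^j,y_j)$ to unit length. Along a subsequence the partition is fixed and these vectors converge.

The limiting closed polyhedra cover $\Omega$. On the interior of each, all its defining inequalities are strict, so this interior lies in $\Omega_\varepsilon$. Polyhedra with empty interior can be discarded, since $\Omega$ is the closure of its interior. ■

Clearly $L(\Omega,\varepsilon)$ is nonincreasing in $\varepsilon$. Central sections show that $L_n(\varepsilon)$ is nondecreasing in $n$. For $n=2$, the convex hull of a cover with $l$ edges has at most $l$ vertices, whence $\cos(\pi/l)\ge1-\varepsilon$. Therefore
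$$L_n(\varepsilon)\ge\sqrt{2/\varepsilon}\qquad(n\ge2).\tag{1}$$

## 4. Upper bounds for balls

In sections 4 and 5 we assume that $0<\varepsilon\le1/2$.

**LEMMA 1** *For $m\ge2$ there is a polytope $Q$ with $0\in Q\subset\mathbb B^m$ that contains at least half of the sphere of radius $1-\varepsilon/2$ and whose number of facets satisfies*
$$M\le Cm^3\Big(1+\frac{C\ln m}{m\varepsilon}\Big)^{(m-1)/2}.$$

*Proof* The cap $\{z_1\ge t\}$ of the unit sphere has normalized measure
$$q(t)=(1-t^2)^{(m-1)/2}\cdot\frac{\gamma_m}2\int_0^1\frac{v^{(m-3)/2}\,dv}{\sqrt{1-(1-t^2)v}},$$
where $\gamma_m=\Gamma(m/2)/(\sqrt\pi\,\Gamma((m-1)/2))\ge1/\pi$. The second factor decreases in $t$ and is at least $c/m$.

By (F1), the sphere is covered by $M\le\Theta/q(t)$ caps $\{\langle u_j,z\rangle\ge t\}$, where $\Theta=Cm^2$. Then $Q=\{z:\langle u_j,z\rangle\le t\ \forall j\}$ lies in $\mathbb B^m$.

Put $\rho=1-\varepsilon/2$ and $\theta=(2\Theta)^{-2/(m-1)}$. Choose $t\in(0,\rho)$ so that $1-t^2/\rho^2=\theta(1-t^2)$. The fraction of the sphere of radius $\rho$ outside $Q$ is at most $Mq(t/\rho)\le\Theta\,\theta^{(m-1)/2}=1/2$. The bound on $M$ follows from
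$$\frac1{1-t^2}=1+\frac{\rho^2(1-\theta)}{1-\rho^2}\le1+\frac{C\ln m}{m\varepsilon}.\qquad■$$

**PROPOSITION 2** *If $s\ge1$ and $m\ge2$ are integers with $sm\ge n$, then*
$$\ln L_n(\varepsilon)\le(s-1)\ln\frac1\varepsilon+\frac{m-1}2\ln\Big(1+\frac{C\ln m}{m\varepsilon}\Big)+Cs\ln(sm)+C\ln\ln\frac e\varepsilon.$$

*Proof* We may assume that $n=sm$. The polytope $P=s^{-1/2}(Q\times\dots\times Q)$ lies in $\mathbb B^n$ and has $sM$ facets.

Let $z=(z_1,\dots,z_s)$ be uniform on the unit sphere, with $z_i\in\mathbb R^m$. The vector $(|z_i|^2)$ has a symmetric log-concave Dirichlet density on a simplex. This density is nonincreasing along rays from the barycentre. Hence the copy of the simplex shrunk about the barycentre by the factor $\varepsilon/s$ has probability at least $(\varepsilon/s)^{s-1}$.

On that event $|z_i|^2\le(1+\varepsilon)/s$, so $(1-\varepsilon)\sqrt s\,|z_i|\le1-\varepsilon/2$ for all $i$. The directions of the $z_i$ are uniform and independent of each other and of the norms. Consequently,
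$$\Pr[(1-\varepsilon)z\in P]\ge\mu:=2^{-s}(\varepsilon/s)^{s-1}.$$

Since $0\in P$, for every $x\in(1-\varepsilon)\mathbb B$ the set of rotations $\{U:x\in UP\}$ has Haar measure at least $\mu$. Any $t$ rotated copies of $P$ involve $tsM$ halfspaces, so they determine at most $(tsM+1)^n$ membership patterns. These sets of rotations therefore have VC-dimension at most $Cn\ln(nsM)$. By (F2), there is a cover consisting of at most $Cn\ln(nsM)\,\mu^{-1}\ln(2/\mu)$ copies of $P$. Multiplying by $sM$ gives the result. ■

*Proof of the upper bound in Theorem 2* Take $s=\lceil\sqrt{n/2}\,\rceil$ and $m=\lceil n/s\rceil$. Then $s-1+(m-1)/2<\sqrt{2n}$. ■

*Proof of the upper bound in Theorem 1* Write
$$\ell=\ln(n/\varepsilon),\qquad\Lambda=\ln(1+\varepsilon_n^2/\varepsilon^2),\qquad\Psi=\sqrt{n\ell\Lambda}.$$
If $\varepsilon\ge\varepsilon_n$, then $\Psi\asymp\varepsilon^{-1}\ln n$, and we take $s=1$, $m=n$.

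If $\varepsilon<\varepsilon_n$, then $\ln2\le\Lambda\le2\ell$ and $\ell\le2\ln n+\Lambda/2$. Take $m=\lceil2\sqrt{n\ell/\Lambda}\,\rceil$ and $s=\lceil n/m\rceil$. We have $2\le m\le Cn$ and
$$\frac{\ln m}{m\varepsilon}\le C\sqrt\Lambda\,\frac{\varepsilon_n}\varepsilon\le Ce^\Lambda.$$
Proposition 2 gives $\ln L_n(\varepsilon)\le C(s\ell+m\Lambda)\le C\Psi$. ■

## 5. Lower bounds for balls

Throughout this section $l=L_n(\varepsilon)$, and we consider a cover with $l$ facets.

The following observation is used twice. Let $v$ be a vertex of a polytope $P$ maximizing $\langle x,\cdot\rangle$. Then $x=Y_1+\dots+Y_n$, where the $Y_j$ are nonnegative multiples of outer normals of facets through $v$. It follows that
$$0\le\langle Y_j,v-z\rangle\le\langle x,v-z\rangle\qquad(z\in P).\tag{2}$$

### 5.1 *Fixed dimension*

*Proof of the lower bound in Theorem 2* Here constants may depend on $n$, and $\varepsilon$ is small. Let $d=\lfloor\sqrt n\rfloor$. Some polytope $P$ of the cover, with $M$ facets, contains a fraction $\mu\ge M/l$ of the shell $1-2\varepsilon\le|z|\le1-\varepsilon$.

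Put $\eta_0=1/2$ and $\eta_t=c(\mu M^{-t})^{1/(n-d)}$ for $1\le t\le d$. Let $X$ consist of the points of $P$ in the shell that, for each $t\le d$, are at distance at least $\eta_t$ from every span of $t$ facet normals of $P$. There are at most $M^t$ such spans. By (F4), a small enough constant in $\eta_t$ gives $\operatorname{vol}X\ge c\mu\varepsilon$.

For $x\in X$ define the symmetric convex set
$$R_x=\{y:\ |\langle y,z-x\rangle|\le4\varepsilon+|z-x|^2\ \ \forall z\in X\}.$$
It contains $\sqrt\varepsilon\,\mathbb B$. For $z\in X$ we have $\langle x,v-z\rangle\le1-\langle x,z\rangle\le4\varepsilon+|z-x|^2/2$. Applying (2) to $z$ and to $x$ shows that $Y_j\in R_x$ for all $j$.

Choose $d+1$ of the $Y_j$ successively, each farthest from the span of those already chosen. Let $Z_0,\dots,Z_d$ be their Gram–Schmidt residuals. Since $x=\sum Y_j$, we have $|Z_t|\ge\eta_t/n$. By the choice of the farthest vector, the Gram–Schmidt coefficients are at most $1$ in modulus, so $Z_t\in2^tR_x$.

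Thus $R_x\cap\mathbb B$ contains $n$ orthogonal vectors. Of these, $d+1$ have lengths $c\eta_0,\dots,c\eta_d$ and the others have length $\sqrt\varepsilon$. The product of their lengths is
$$V=c\,\varepsilon^{(n-d-1)/2}\,\eta_1\cdots\eta_d.$$

Take a maximal subset of $X$ with mutual distances greater than $2\sqrt\varepsilon$. For its points, the sets $x+\frac14(R_x\cap\mathbb B)$ are disjoint. Indeed, $x+y/4=x'+y'/4$ would give
$$|x-x'|^2=\tfrac14\langle y'-y,x-x'\rangle\le2\varepsilon+\tfrac12|x-x'|^2.$$
These sets lie in $2\mathbb B$, so the subset has at most $C/V$ points.

If $z\in X$ is within $2\sqrt\varepsilon$ of $x$, then $|\langle y,z-x\rangle|\le8\varepsilon$ for all $y\in R_x$. Such points $z$ lie in a box of volume $C\varepsilon^n/V$. Hence $\mu\varepsilon\le C\varepsilon^n/V^2$. Substituting the values of $\eta_t$ and using $d^2\le n$, we obtain
$$\varepsilon^{-d(n-d)}\le C\mu^{-(n+d)}M^{d(d+1)}\le C(M/\mu)^{n+d}\le Cl^{\,n+d}.$$
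It remains to note that $d(n-d)/(n+d)>d-2$. ■

This argument loses factors exponential in $n$, so Theorem 1 requires a different one.

### 5.2 *Simplicial cones*

For a positive definite $i\times i$ matrix $G$, put
$$Z(G)=\int_{[-1/2,1/2]^i}e^{-\pi\langle Gt,t\rangle}\,dt.$$
We write $G_S$ for the principal submatrix indexed by $S$. Recall that $\det(I+G)=\sum_S\det G_S$.

**LEMMA 2** $\ \det(I+G)^{-1/2}\le Z(G)\le\det(I+G/32)^{-1/2}$.

The left inequality is the comparison used by Vaaler [16]. The proof of the right one adapts Ball's treatment of sections of the cube [17].

*Proof* Replace the indicators of $|t_j|\le1/2$ by $e^{-\pi t_j^2}$, one at a time. At each step the integral over the other variables is even and log-concave in $t_j$, hence nonincreasing in $|t_j|$. The indicator minus the Gaussian has integral zero, is nonnegative for $|t_j|\le1/2$ and is negative elsewhere. So no step increases the integral, and the left inequality follows.

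For the right inequality we use induction on $i$, the case $i=0$ being trivial. Let
$$\Delta=\det(I+G/32),\qquad p_j=\Delta^{-1}\sum_{S\ni j}\det(G_S/32).$$
Suppose first that $p_j\ge1/32$ for some $j$. Let $G'$ be the Schur complement of $G_{jj}$. Then $p_j\Delta=(G_{jj}/32)\det(I+G'/32)$. Extending the integration in $t_j$ to $\mathbb R$ and using the induction hypothesis, we get
$$Z(G)\le G_{jj}^{-1/2}Z(G')\le(32p_j\Delta)^{-1/2}\le\Delta^{-1/2}.$$

Now suppose that all $p_j<1/32$. Write $G$ as the Gram matrix of vectors $y_j$. Let $g$ be a standard Gaussian vector, and let $\zeta_j$ be independent standard Gaussian variables. The Fourier transform gives
$$Z(G)=\mathbb E\prod_j\frac{\sin\xi_j}{\xi_j},\qquad\xi_j=\sqrt{\pi/2}\,\langle g,y_j\rangle.$$
The elementary inequality $\sin^{-2}\xi\ge\xi^{-2}+1/3$ yields
$$|\sin\xi/\xi|\le(1+\xi^2/3)^{-1/2}=\mathbb E\,e^{-\xi^2\zeta_j^2/6}.$$
Integrating over $g$, we obtain $Z(G)\le\mathbb E\det(I+\frac\pi6\sum\zeta_j^2y_jy_j^T)^{-1/2}$. Since $32\pi/6>16$, the weighted inequality of arithmetic and geometric means gives
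$$\det\Big(I+\frac\pi6\sum_j\zeta_j^2y_jy_j^T\Big)\ge\sum_S\det(G_S/32)\prod_{j\in S}16\zeta_j^2\ge\Delta\prod_j(16\zeta_j^2)^{p_j}.$$
Finally, $\mathbb E|\zeta_j|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$ and $p_j\le1/2$. By Jensen's inequality, $\mathbb E(16\zeta_j^2)^{-p_j/2}\le1$. ■

The next lemma says that if the directions in a cone are strongly concentrated, then a few generators nearly span their mean.

**LEMMA 3** *Let $c_1=10^{-8}$, and let $d,i$ be integers with $1/c_1\le d\le i$. Let $\mathcal N$ be a cone with linearly independent generators $u_1,\dots,u_i$, and let $\bar w$ be the mean of a uniformly distributed unit vector of $\mathcal N$. If $|x|\le1$ and $\langle x,\bar w\rangle\ge1-c_1d/i$, then $x$ is within $1/100$ of the span of at most $d$ generators.*

*Proof* Let $g=\sum\lambda_ju_j$ and $g'=\sum\lambda_j'u_j$ be independent standard Gaussian vectors in the span of $\mathcal N$, conditioned to lie in $\mathcal N$. Put $R=\mathbb E|g|$. Then $\mathbb Eg=R\bar w$ and $R^2\ge i-1$, so
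$$\nu:=\mathbb E|g-\mathbb Eg|^2=i-R^2|\bar w|^2\le1+2c_1d\le3c_1d.$$

Condition on $a=\lambda+\lambda'$ and write $\lambda_j-\lambda_j'=2a_jt_j$. Put $y_j=a_ju_j/\sqrt\pi$, and let $G$ be the Gram matrix of the $y_j$. Then
$$g+g'=\sqrt\pi\sum_jy_j,\qquad|g-g'|^2=4\pi\langle Gt,t\rangle.$$
By the parallelogram law, $t$ has conditional density $e^{-\pi\langle Gt,t\rangle}/Z(G)$ on $[-1/2,1/2]^i$.

Let $\tau=\operatorname{tr}G(I+G)^{-1}$. The function $s\mapsto\ln Z(sG)$ is convex, so Lemma 2 gives
$$\mathbb E[\pi\langle Gt,t\rangle\mid a]\ge\frac1{63}\ln\frac{Z(G)}{Z(64G)}\ge\frac1{126}\ln\frac{\det(I+2G)}{\det(I+G)}\ge\frac\tau{252}.$$
Since $\mathbb E|g-g'|^2=2\nu$, it follows that $\mathbb E\tau\le126\nu$.

We now combine volume sampling [18] with Maurey's sampling argument [19]. Given $a$, choose a set $S$ with probability $\det G_S/\det(I+G)$. Let $y_j^\perp$ be the component of $y_j$ orthogonal to the span of $\{y_h:h\in S\}$. For $j\notin S$ we have $|y_j^\perp|^2\det G_S=\det G_{S\cup\{j\}}$. Therefore
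$$\mathbb E\Big[\sum_j|y_j^\perp|^2\,\Big|\,a\Big]=\mathbb E[\,|S|\mid a]=\tau.$$

Draw $m=\lceil d/2\rceil$ further indices $j_1,\dots,j_m$ independently and uniformly, and put
$$w=\frac{\sqrt\pi}2\Big(\sum_j(y_j-y_j^\perp)+\frac im\sum_{h=1}^my_{j_h}^\perp\Big).$$
This vector lies in the span of at most $|S|+m$ generators. Its mean given $a$ and $S$ is $(g+g')/2$. Hence
$$\mathbb E|w-R\bar w|^2\le\frac\pi4\cdot\frac im\cdot126\nu+\frac\nu2\le\frac{200\,i\nu}d\le600c_1i.$$
Also $\mathbb E|S|\le378c_1d$. By Markov's inequality, some outcome has $|S|\le d/2$ and $|w-R\bar w|^2\le2400c_1i$. It uses at most $d$ generators. As $R^2\ge i/2$ and $|x-\bar w|^2\le2c_1$, we obtain
$$|w/R-x|\le\sqrt{4800c_1}+\sqrt{2c_1}<1/100.\qquad■$$

### 5.3 *Volume of the covering polytopes*

We first apply a projective map of the ball that magnifies a neighbourhood of a suitable boundary point. Recall that a polytope is *simple* if every vertex lies on exactly $n$ facets.

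**LEMMA 4** *Let $1\le d\le n/2$ be an integer and $0<\kappa\le1/4$. There are a unit vector $p$, a number $b\in[0.9,1]$ and at most $l$ simple polytopes in $\mathbb B$ with the following properties. Their union contains every $z$ such that*
$$1-|z|^2\ge72\,\varepsilon\,l^{4d/n}/\kappa^2.\tag{3}$$
*If $w$ is a linear combination of the normals of at most $d$ facets of one of these polytopes, all passing through a point $x$, then*
$$|\langle w,p+bx\rangle|\le\kappa|w|.\tag{4}$$

*Proof* Move the facets of the cover outwards by small generic amounts and rescale slightly. This gives simple polytopes in $\mathbb B$ that still cover $\{1-|z|^2\ge2\varepsilon\}$, because $1-2\varepsilon<(1-\varepsilon)^2$.

Let $\eta=l^{-2d/n}/3$. Since $l^d(2\eta)^{n/2}<1$, (F4) provides a unit vector $p$ at distance at least $\eta$ from every span of at most $d$ facet normals. Put $t=\kappa\eta$ and $b=\sqrt{1-t^2}$. Writing $z=z_pp+z_\perp$ with $z_\perp\perp p$, define
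$$\Phi(z)=\frac{(z_p-b)p+tz_\perp}{1-bz_p}.$$
The inverse map is obtained by changing the sign of $b$, and
$$1-|\Phi^{-1}(z)|^2=\frac{t^2(1-|z|^2)}{(1+bz_p)^2}\ge\frac{t^2}4(1-|z|^2)\qquad(z\in\mathbb B).$$
Thus $\Phi$ maps $\mathbb B$ onto itself. The images of our polytopes are simple and cover the set (3).

To an affine function $F$ associate the affine function $(1-bz_p)F(\Phi(z))$. This correspondence is linear. It sends a function defining a facet of an image polytope to one defining a facet of the original polytope. Apply it to $F(z)=\langle w,z-x\rangle$. The resulting gradient is $\langle w,p+bx\rangle p+tw_\perp$, and it lies in a span of at most $d$ original normals. Hence $\eta|\langle w,p+bx\rangle|\le t|w|$, which is (4). ■

In the next two propositions, $P$ is one of the polytopes given by Lemma 4.

**PROPOSITION 3** *There is an absolute constant $c_2>0$ such that, if $n$ is sufficiently large and $1/c_1\le d\le n^{2/3}$, then $\operatorname{vol}P\le n^{-c_2d}\operatorname{vol}\mathbb B$.*

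*Proof* For a face $F$ of codimension $i\ge1$, let $\mathcal N_F$ be its normal cone and $\bar w_F$ the mean unit vector of that cone. Define
$$V_F=\frac{\operatorname{vol}_{n-i}(F)\,\operatorname{vol}_i(\mathcal N_F\cap\mathbb B)}{\operatorname{vol}\mathbb B},\qquad h_F=\langle x,\bar w_F\rangle\quad(x\in F).$$
The number $h_F$ does not depend on $x$, and $h_F\le1$. Let $V_i$ be the sum of the $V_F$ in codimension $i$, and let $h_i$ be the average of the corresponding $h_F$ with weights $V_F$. Put $V_0=\operatorname{vol}P/\operatorname{vol}\mathbb B$. Note that $V_n=1$.

We recall the formulae of Steiner and Minkowski (see [20]). Up to null sets, $P+a\mathbb B$ is the disjoint union of $P$ and the sets $F+(\mathcal N_F\cap a\mathbb B)$. Its normalized volume is therefore $\sum V_ia^i$. The divergence theorem for the field $z$ gives
$$n\sum_{i\ge0}V_ia^i=\sum_{i\ge1}iV_ia^{i-1}(h_i+a).$$
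Comparing coefficients, we get $(n-i+1)V_{i-1}=ih_iV_i$. Thus $0<h_i\le1$ and
$$V_0=h_1h_2\cdots h_n,\qquad V_i\ge\binom niV_0.\tag{5}$$

We may assume that $V_0\ge e^{-n/200}$, since otherwise there is nothing to prove. Let $d\le i\le n/1000$.

Suppose that a face $F$ of codimension $i$ contains a point $x$ with $\langle x,p\rangle\ge-1/4$. We claim that $h_F<1-c_1d/i$. Otherwise $|x|\ge1-c_1$, and Lemma 3 gives a combination $w$ of at most $d$ normals at $F$ with $|w-x|\le0.01$. Then
$$\langle w,p+bx\rangle\ge-0.25+0.9(1-c_1)^2-0.02>0.6>|w|/4,$$
contrary to (4).

The remaining faces lie in the ball of radius $\sqrt{15}/4<0.97$ about $-p/4$. For these faces, the sets $F+(\mathcal N_F\cap0.01\,\mathbb B)$ lie in a ball of radius $0.98$. Their total weight in codimension $i$ is therefore at most
$$100^i\cdot0.98^n\le e^{-n/100}\le V_i/2.$$
Hence $h_i\le1-c_1d/(2i)$. By (5),
$$V_0\le\exp\Big(-\frac{c_1d}2\sum_{d\le i\le n/1000}\frac1i\Big)\le n^{-c_2d}.\qquad■$$

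For very small $\kappa$ there is a stronger and simpler estimate.

**PROPOSITION 4** *If $P$ contains a point $x$ with $|x|\ge0.9$ and $\langle x,p\rangle\ge0$, then $\operatorname{vol}P\le(8n^{3/2}\kappa)^d\operatorname{vol}\mathbb B$.*

*Proof* Take $v$ and $Y_j$ as in (2), and put $q=p+bv$. Then $\langle x,q\rangle\ge b|x|^2>1/2$.

Let $W$ be spanned by fewer than $d$ of the $Y_j$, and let $Y_j^\perp$ denote components orthogonal to $W$. By (4) at $v$, the projection of $x$ on $W$ has scalar product at most $1/4$ with $q$. So $\langle Y_j^\perp,q\rangle\ge1/(4n)$ for some $j$. A second application of (4) gives $|Y_j^\perp|\ge1/(4n\kappa)$.

Repeating this step, we find $d$ vectors $Y_j$ spanning a parallelepiped of $d$-volume at least $(4n\kappa)^{-d}$. By (2), each $\langle Y_j,\cdot\rangle$ varies by at most $2$ on $P$. The projection of $P$ on their span therefore has $d$-volume at most $(8n\kappa)^d$. Each fibre has volume at most $\operatorname{vol}\mathbb B^{n-d}\le n^{d/2}\operatorname{vol}\mathbb B^n$. ■

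### 5.4 *Wide gaps*

One more estimate is needed to cover the whole range of $\varepsilon$.

**PROPOSITION 5** $\ 12\,\varepsilon\ln(4l)\ge\ln\dfrac{\varepsilon^2n}{2\ln(2l)}$.

*Proof* Dilate the cover by $\sqrt n$. Let $\rho=1-\varepsilon$, and let $g$ be a standard Gaussian vector. As $\Pr[|g|\le\sqrt n]\ge1/2$, some polytope $P\subset\sqrt n\,\mathbb B$ of the cover satisfies $\Pr[\rho g\in P]\ge1/(2l)$. The function $D(s)=\mathbb E\operatorname{dist}(sg,P)^2$ is convex, and (F3) gives $D(\rho)\le2\rho^2\ln(2l)$.

Let $\operatorname{pr}(z)$ be the nearest point of $P$ to $z$. The map $z-\operatorname{pr}(z)$ is continuous and piecewise affine. Its derivative $\Pi(z)$ is the orthogonal projector on a span of facet normals. Put $K(s)=\mathbb E\operatorname{rank}\Pi(sg)$. Gaussian integration by parts, followed by differentiation at almost every $s>0$, gives
$$\tfrac12D'(s)=\mathbb E\langle sg-\operatorname{pr}(sg),g\rangle=sK(s),\qquad(sK(s))'=\mathbb E|\Pi(sg)g|^2.\tag{6}$$
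In particular, $K$ is positive and locally Lipschitz.

Summing over linearly independent sets of normals, we obtain for every $a>0$
$$\mathbb E\big[e^{|\Pi(sg)g|^2/4}(a/\sqrt2)^{\operatorname{rank}\Pi(sg)}\big]\le(1+a)^l\le e^{al}.$$
Jensen's inequality with $a=K/l$ yields $\mathbb E|\Pi(sg)g|^2\le4K\ln(4l/K)$. By (6), the function $s^4\ln(4l/K(s))$ is nondecreasing.

We compare its values at $\rho^2$ and $1/\rho$. Convexity gives $D'(\rho^2)(\rho-\rho^2)\le D(\rho)$, so $K(\rho^2)\le K_1:=2\varepsilon^{-1}\ln(2l)$. Since $|\operatorname{pr}(sg)|\le\sqrt n$, (6) gives $sK(s)\ge(s-1)n$, so $K(1/\rho)\ge\varepsilon n$. Therefore
$$\ln(4l)-\ln(\varepsilon n)\ge\rho^{12}\ln(4l/K_1)\ge(1-12\varepsilon)\ln(4l)-\ln K_1.\qquad■$$

### 5.5 *Proof of the lower bound in Theorem 1*

For bounded $n$ the bound follows from (1). Assume that $n$ is large, and let $c_3\le1$ be a small absolute constant chosen in Case 2.

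*Case 1: $\varepsilon\le n^{-40}$.* Here $\Psi\asymp\sqrt n\ln(1/\varepsilon)$. Suppose that $\ln l\le\frac1{16}\sqrt n\ln(1/\varepsilon)$. Apply Lemma 4 with $d=\lfloor\sqrt n\rfloor$ and $\kappa=\varepsilon^{1/4}$. The right side of (3) is at most $72\varepsilon^{1/4}\le72n^{-10}$.

Hence the polytopes to which Proposition 4 applies cover at least a quarter of the volume of $\mathbb B$. Each has relative volume at most $\varepsilon^{d/8}$. This gives $l\ge\varepsilon^{-d/8}/4$, a contradiction.

*Case 2: $n^{-40}\le\varepsilon\le c_3\varepsilon_n$.* Here $\Psi\asymp\Psi_0:=\sqrt{n\Lambda\ln n}$, and we may assume that $\ln l\le\Psi_0/16$. Apply Lemma 4 with $\kappa=1/4$ and $d=\lceil\Psi_0/\ln n\rceil$. For large $n$ we have $1/c_1\le d\le n^{2/3}$ and
$$l^{4d/n}\le e^{\Lambda/2}\le\sqrt2\,\varepsilon_n/\varepsilon.$$
The right side of (3) is at most $2000\,\varepsilon_n$, so the polytopes cover a fraction at least $e^{-2000\sqrt{n\ln n}}$ of $\mathbb B$. By Proposition 3,
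$$\ln l\ge c_2d\ln n-2000\sqrt{n\ln n}\ge\Psi_0\big(c_2-2000/\sqrt\Lambda\big).$$
Since $\Lambda\ge\ln(1+c_3^{-2})$, a small enough $c_3$ gives $\ln l\ge c_2\Psi_0/2$.

In the remaining two cases $\Psi\le C\varepsilon^{-1}\ln n$.

*Case 3: $c_3\varepsilon_n<\varepsilon\le n^{-1/4}$.* Let $m$ be the largest integer below $n$ with $\varepsilon\le c_3\varepsilon_m$. For large $n$ it exists, $m\ge\sqrt n$, and $\varepsilon\asymp\varepsilon_m$. Case 2 in dimension $m$ gives
$$\ln L_n(\varepsilon)\ge\ln L_m(\varepsilon)\ge c\sqrt{m\ln m}=c\,\varepsilon_m^{-1}\ln m\ge c\,\varepsilon^{-1}\ln n.$$

*Case 4: $\varepsilon\ge n^{-1/4}$.* Either $\ln(2l)\ge n^{1/3}$, or Proposition 5 gives $12\varepsilon\ln(4l)\ge\ln(n^{1/6}/2)$. Both alternatives imply $\ln l\ge c\,\varepsilon^{-1}\ln n$. ■

## 6. Domains with smooth boundary

In this section $N=n-1$, and constants may depend on $n$, $\beta$ and the domain. Near a boundary point we use orthonormal coordinates $(w,t)$ in which the domain is $\{t\ge f(w)\}$, with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)$ diagonal. We write $w=(u,v)$, where $u\in\mathbb R^k$ and the coordinates $v\in\mathbb R^{N-k}$ correspond to positive curvatures.

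*Proof of Theorem 3(i)* It suffices to cover the part of $\Omega$ in a small box $U\times[-t_0,t_0]$ about each boundary point by polytopes contained in $\Omega_{C\varepsilon}$. Indeed, the interiors of finitely many such boxes cover the boundary, and a fixed finite family of cubes in $\Omega$ covers the rest. Choose a constant $K$ and the cube $U$ so that $f+K|u|^2$ has uniformly positive definite Hessian on $2U$.

Put $h=\varepsilon^{1/\beta}$. Divide $U$ into $O(\varepsilon^{-\alpha})$ cells with sides at most $\sqrt\varepsilon$ in $u$ and at most $h$ in $v$. Fix a cell with centre $w_0=(u_0,v_0)$, and let $W=w_0+[-h,h]^N$. Let $T$ be the Taylor polynomial of $f+K|u-u_0|^2$ at $w_0$ of degree $D=\beta-1$. Then
$$T\ge f-C\varepsilon\ \text{ on }W,\qquad T\le f+C\varepsilon\ \text{ on the cell}.\tag{7}$$
After a uniformly well-conditioned affine change of variables $w\mapsto\xi$ taking $w_0$ to $0$, the quadratic part of $T$ is $|\xi|^2$.

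We split $T$ into convex functions of few variables. Let $a=\max\{1,\lfloor N^{1/\beta}/e\rfloor\}$. Divide the coordinates of $\xi$ as evenly as possible into $aD$ blocks. There are $s=\binom{aD}D\le(ea)^D$ sets $S$ of $D$ blocks, and each involves at most $m=\min\{N,N/a+D\}$ coordinates $\xi_S$.

Assign every monomial of $T$ of degree other than two to one set $S$ containing its variables. Let $T_S$ be $(a/s)|\xi_S|^2$ plus the monomials assigned to $S$. Each block belongs to $s/a$ sets, so $T=\sum_ST_S$.

On a ball $|\xi_S|\le Ch$ containing the image of $W$, the Hessian of $T_S$ is $(2a/s)I+O(h)$. Thus $T_S$ is convex there for small $\varepsilon$. Its tangent planes at the points of a $\sqrt\varepsilon$-net give a maximum $G_S$ of $O(\varepsilon^{-m/2})$ affine functions such that $T_S-C\varepsilon\le G_S\le T_S$ on $W$.

For each vector $(\sigma_S)\in(\varepsilon\mathbb Z)^s$ in a sufficiently large fixed bounded set, consider
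$$\Big\{(w,t):\ w\in W,\quad G_S(w)\le\sigma_S\ \ \forall S,\quad\sum_S\sigma_S-C'\varepsilon\le t\le t_0\Big\}.$$
By (7), each of these polyhedra lies in $\Omega_{C\varepsilon}$. For large enough $C'$, rounding the values $G_S(w)$ upwards shows that they cover the part of $\Omega$ in the box over the cell. Together they use $O(\varepsilon^{-s-m/2})$ inequalities.

If $N^{1/\beta}\ge e$, then $s\le N^{1-1/\beta}$, $N/a\le2eN^{1-1/\beta}$ and $D\le\ln N\le N^{1-1/\beta}$. Otherwise $s=1$ and $m=N<eN^{1-1/\beta}$. In both cases $s+m/2\le5n^{1-1/\beta}$. ■

The lower bound combines the bump construction of Kolmogorov and Tikhomirov [21] with the convexity of each covering polytope.

*Proof of Theorem 3(ii)* Start with the set of points within distance $1/2$ of the unit sphere of $\mathbb R^{k+1}\subset\mathbb R^n$. Its boundary has $N-k$ principal curvatures equal to $2$ everywhere. At a boundary point nearest the origin, the other $k$ equal $-2$. Near this point the boundary is the graph of a function $f_0$ on a small cube $U$, with $|\nabla f_0|\le1/2$ and $\nabla_{uu}^2f_0\preceq-I$.

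Choose disjoint cubes $U_j\subset U/2$ with sides $cj^{-2}$, for $j\ge j_0$. Pack $U_j$ with cubes $Q$ of side $h_j=2^{-j}$, and put $a_j=h_j^\beta/j$. Let $\psi_Q$ be a rescaled copy of a fixed smooth function with values in $[0,1]$, supported inside $Q$ and equal to $1$ on the concentric cube of half the side. For bits $b_Q\in\{0,1\}$, replace $f_0$ by
$$f=f_0-\sum_j\sum_{Q\subset U_j}b_Qa_j\psi_Q.$$
The supports are disjoint, and the terms of level $j$ have $C^\beta$ norm $O(1/j)$. For large $j_0$, every choice of bits therefore gives a domain $\Omega\in\mathcal D(n,\beta,k)$, with $|\nabla f|\le1$.

Fix a large $j$ and write $h=h_j$, $a=a_j$, $\varepsilon=a/2$. To a cube $Q\subset U_j$ with centre $(u_Q,v_Q)$ attach the *test points*
$$(u,\ v_Q,\ f_0(u,v_Q)-a),$$
where $u$ runs over a grid of step $3\sqrt a$ with $|u-u_Q|_\infty\le h/4$. There are at least $c(h/\sqrt a)^k$ of them.

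If $b_Q=1$, these points belong to $\Omega$. If $b_Q=0$, they lie at vertical distance $a$ below the graph of $f$, hence outside $\Omega_\varepsilon$. By concavity in $u$, the midpoint of two test points of the same cube lies at least $a$ below the graph. Thus a polytope in $\Omega_\varepsilon$ contains at most one test point of each cube, and none if $b_Q=0$.

Choose the bits of level $j$ independently and uniformly. The test points do not depend on these bits, and there are at most $2^{Cj}$ of them. Hence polytopes with $M$ facets cut out at most $2^{C_0jM}$ subsets of the test points, for some constant $C_0\ge1$.

For a subset involving more than $2C_0jM$ cubes, the probability that all their bits equal $1$ is at most $2^{-2C_0jM}$. The sum of these probabilities over all such subsets and all $M\ge1$ is less than $1/2$. We can therefore fix the bits so that none of these events occurs and at least half of the bits equal $1$.

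Now a polytope in $\Omega_\varepsilon$ with $M$ facets contains at most $2C_0jM$ test points. A cover must contain all the test points of the cubes with $b_Q=1$. Consequently,
$$2C_0j\,L(\Omega,\varepsilon)\ge c\,(j^2h)^{-N}(h/\sqrt a)^k=\varepsilon^{-\alpha+o(1)}.$$
We make this choice at every large level $j$. The ratios $a_j/a_{j+1}$ are bounded, so monotonicity extends the estimate to all $\varepsilon\to0$. ■

For infinitely smooth boundaries we obtain a statement about each individual domain.

**COROLLARY 1** *Let $n$ be sufficiently large. Suppose that a domain $\Omega\subset\mathbb R^n$ has $C^\infty$ boundary, with at most $k$ nonpositive principal curvatures at every point and $k$ negative ones at some point. Then, for small $\varepsilon$,*
$$c\,\varepsilon^{-k/2}\le L(\Omega,\varepsilon)\le C\varepsilon^{-k/2-2n\ln\ln n/\ln n},$$
*where $c$ and $C$ depend on $\Omega$.*

*Proof* For the upper bound take $\beta=\lfloor\ln n/\ln\ln n\rfloor$ in Theorem 3(i). For the lower bound, work near a point with $k$ negative curvatures. Take the boundary points $(u,0,f(u,0))$ with $u$ in a grid of step $C\sqrt\varepsilon$. For large enough $C$, the midpoint of any two of them lies outside $\Omega_\varepsilon$. They therefore belong to different polytopes of any cover. ■

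## 7. Conclusions

We have determined the order of the logarithm of the number of hyperplanes needed for max–min separation across a spherical shell, for all $n\ge2$ and all relative widths $\varepsilon\le1/2$. For narrow gaps the polyhedral exponent $(n-1)/2$ is replaced by one of order $\sqrt n$. Thus max–min separability can save many hyperplanes even when the enclosed class is convex. For smooth domains, the worst-case exponent is determined by the smoothness and the number of concave directions, up to a term that is $o(n)$ for fixed smoothness.

Two gaps remain. The coefficient of $\sqrt n$ in Theorem 2 is only shown to lie between $1$ and $\sqrt2$. The additive term in Theorem 3(i) is not claimed to be optimal, and because of it that bound improves on the exponent $(n-1)/2$ only in high dimension. Our results concern the existence of separating functions. Whether local minimization of the error function of ref. [3] finds functions of comparable size is a separate question.
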